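# Localized Inverse Gap Weighting for Sparse Linear Contextual Bandits, with a Matching Computational Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for sparse linear contextual bandits with regret $\tilde O((Ns/\phi)^{2/5}T^{3/5})$. Here $T$ is the horizon, $N$ the number of arms, $s$ the sparsity, and $\phi$ the compatibility constant of the Gram matrix averaged over all arms. No margin, symmetry or anti-concentration condition is needed. In this setting, earlier polynomial-time bounds grow as $T^{2/3}$, while exhaustive search attains $\tilde O(\sqrt{NsT})$.

We also prove a computational lower bound, assuming the conjectured hardness of sparse PCA with a negative spike. Even with two arms and $\phi=1/4$, no polynomial-time algorithm improves on $\min\{s\sqrt T,\ s^{2/5}T^{3/5},\ T^{3/4}\}$ by a power of $T$. Our algorithm matches this whenever $s\ge T^{1/6}$. Under the conjecture, $3/5$ is therefore the smallest $\alpha$ for which regret $\tilde O(s^{1-\alpha}T^{\alpha})$ is attainable in polynomial time. For $s<T^{1/6}$ the two bounds do not meet, and we relate the remaining gap to the slow rate of the Lasso.

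## 1 Introduction

A contextual bandit learner sees one feature vector per arm, pulls an arm, and receives a noisy reward for that arm only. In the sparse linear model, the mean reward depends on $s$ unknown features out of $d$, and $d$ may far exceed the horizon $T$. Useful regret bounds must then be logarithmic in $d$.

With $N$ arms, regret $\tilde O(\sqrt{NsT})$ is attainable for arbitrary contexts (Foster and Rakhlin 2020), where $\tilde O$ hides logarithms of $d$ and $T$. That algorithm aggregates over all supports and takes time $d^{\Omega(s)}$. Efficient algorithms use $\ell_1$ methods, which need a compatibility or restricted eigenvalue condition. It is natural to impose this condition on the Gram matrix averaged over all arms, because that matrix does not depend on any policy.

The all-arm condition does not control the arms that a low-regret policy actually pulls. Efficient algorithms with $\sqrt T$ regret therefore add assumptions that make greedy play informative, such as relaxed symmetry and balanced covariance (Oh, Iyengar, and Zeevi 2021). Without them, the best exponent of $T$ known to us is $2/3$, from explore-then-commit (Hao, Lattimore, and Wang 2020; Li, Barik, and Honorio 2022). This leaves open what regret is possible in polynomial time under the all-arm condition alone, and whether it is $\sqrt{sT}$.

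We show that neither $s^{1/3}T^{2/3}$ nor, under a hardness conjecture, $s^{1/2}T^{1/2}$ is the right rate. Among rates of this form, the answer is $s^{2/5}T^{3/5}$.

**Table 1.** Leading terms for constant $N$, $\phi$ and noise level, without logarithms.

| Algorithm | Regret | Polynomial time | Nondegeneracy conditions |
|---|---|---|---|
| SquareCB, aggregating over supports (Foster and Rakhlin 2020) | $\sqrt{sT}$ | no | none |
| Greedy Lasso methods (Oh et al. 2021; Ariu et al. 2022) | $\sqrt{sT}$ to $s\sqrt T$ | yes | all-arm, symmetry, balance |
| SquareCB over the unit $\ell_1$ ball | $T^{3/4}$ | yes | none |
| Explore-then-commit (Li et al. 2022) | $s^{1/3}T^{2/3}$ | yes | all-arm |
| `LocIGW` (Theorem 5.1) | $\min\{s^{2/5}T^{3/5},T^{3/4}\}$ | yes | all-arm |
| Conditional lower bound (Theorem 5.5) | $\min\{s\sqrt T,s^{2/5}T^{3/5},T^{3/4}\}$ | yes | all-arm |

Our contributions are the following.

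- We introduce `LocIGW`, which solves one linear program and then spends $O(Nd)$ time per round. Its regret is $\tilde O((Ns/\phi)^{2/5}T^{3/5})$ (Theorem 5.1).
- We reduce negative-spike sparse PCA to two-armed bandits whose all-arm Gram matrix has minimum eigenvalue at least $1/4$. Under the conjecture, this determines the polynomial-time regret exponent for all $s\ge T^{1/6}$ and rules out $\tilde O(\sqrt{sT})$ (Theorem 5.5).
- Without any conjecture, we show that efficient regret $\mathrm{poly}(s,\log dT)\,T^{3/5-\epsilon}$ would beat the Lasso's slow rate for sign prediction on arbitrary bounded designs (Proposition 5.7).

## 2 Sparse linear contextual bandit problem

Write $[N]=\{1,\dots,N\}$. In round $t\in[T]$ the learner sees contexts $\mathcal X_t=(X_{1,t},\dots,X_{N,t})$ in $\mathbb R^d$, selects $a_t\in[N]$, and receives
$$Y_t=X_{a_t,t}^\top\beta^*+\eta_t .$$
The unknown vector $\beta^*$ has support $S$ with $|S|\le s$. The history $\mathcal H_t$ consists of $\mathcal X_t$ and everything observed before round $t$. The regret is
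$$R(T)=\sum_{t=1}^T\Big(\max_{i}X_{i,t}^\top\beta^*-X_{a_t,t}^\top\beta^*\Big).$$

The learner knows $T$, $s$ and the constant $\phi$ of Assumption 4. An algorithm is *polynomial-time* if its total running time is bounded by a fixed polynomial in $N$, $d$ and $T$. As is customary in Gaussian reductions, we ignore finite precision and count real operations and Gaussian draws as single steps.

## 3 Related works

Bastani and Bayati (2020) analyzed a Lasso bandit under margin and arm-optimality conditions. Later algorithms use symmetry and balance (Oh et al. 2021; Ariu, Abe, and Proutière 2022), covariate diversity (Ren and Zhou 2020), or a margin together with compatibility on the optimal arm (Lee, Hwang, and Oh 2025). Kim and Paik (2019) obtain a $\sqrt T$-type bound under compatibility of the average context. That bound scales with the standard deviation of inverse-propensity-weighted pseudo-rewards, which at a constant noise level grows as exploration decays. Flynn, Olkhovskaya, and Rognon-Vael (2025) discuss restricted eigenvalue conditions as a possible route to efficient sparse contextual bandits.

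Hao et al. (2020) proved a statistical lower bound of order $T^{2/3}$ for very large action sets, using arms that are informative but costly. Our instances also contain such an arm. With only two arms, however, the obstacle must be computational.

Our algorithm is built from known components: the Dantzig selector (Candès and Tao 2007), exponentiated gradient (Kivinen and Warmuth 1997), and inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). Shrinking $\ell_1$ balls appear in sparse stochastic optimization (Agarwal, Negahban, and Wainwright 2012). In low-dimensional bandits, Kim, Lee, and Paik (2023) use a pilot estimate based on the contexts of all arms, so that a second step pays only for the complexity of a small ball.

For sparse regression, Zhang, Wainwright, and Jordan (2014, 2017) proved lower bounds for estimators with sparse output and for coordinate-separable M-estimators. Bresler, Park, and Persu (2018) reduced sparse PCA to regression by treating one coordinate as the response. Buhai, Ding, and Tiegel (2024) and Kelner et al. (2024) used a negative spike in this reduction, giving evidence that efficient regression on ill-conditioned designs needs about $s^2$ samples. We start from the same conjecture. Those results do not transfer directly, because our learner can buy samples from a well-conditioned design. To simulate these samples we use Gaussian rotations and an adaptive form of Gaussian cloning; see Brennan, Bresler, and Huleihel (2018) and Brennan and Bresler (2020) for earlier uses of such tools.

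## 4 Proposed methods

### 4.1 Localized estimator

Let $\ell=\log(6d^2T)$. The first $n$ rounds pull arms uniformly at random. From them we form
$$\widehat\Sigma=\frac1{nN}\sum_{t=1}^n\sum_{i=1}^NX_{i,t}X_{i,t}^\top,\qquad \widehat F=\frac1n\sum_{t=1}^nY_tX_{a_t,t},$$
and compute the pilot estimate
$$\breve\beta\in\arg\min\Big\{\|\beta\|_1:\ \|\widehat\Sigma\beta-\widehat F\|_\infty\le3\sqrt{2\ell/n}\Big\}.\tag{1}$$
This linear program is feasible because $\widehat F$ lies in the range of $\widehat\Sigma$.

The pilot places $\beta^*$ in an $\ell_1$ ball of small radius $r$. Later rounds may have a degenerate design, so we do not try to recover $\beta^*$ from them. We only predict rewards, by running exponentiated gradient inside the ball. Set $L_n=0$. For $t>n$ and $j\in[d]$, let
$$\widehat\beta_{t,j}=\breve\beta_j-r\,\frac{\sinh(\alpha L_{t-1,j})}{\sum_{l=1}^d\cosh(\alpha L_{t-1,l})},\qquad L_t=L_{t-1}+\big(X_{a_t,t}^\top\widehat\beta_t-Y_t\big)X_{a_t,t}.\tag{2}$$
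The cumulative squared prediction error of (2) is $\tilde O(r\sqrt T)$ for every design.

### 4.2 Localized inverse gap weighting algorithm

Define
$$n_0=\Big(\frac{Ns\ell}{\phi}\Big)^{2/5}T^{3/5},\qquad r_0=\frac{34s}{\phi}\sqrt{\frac{\ell}{n_0}} .$$

> **Algorithm 1: `LocIGW`**
>
> 1. If $r_0>1$, set $n=0$, $\breve\beta=0$ and $r=1$. Otherwise set $n=\min\{\lceil n_0\rceil,T\}$ and $r=r_0$, play $n$ uniform rounds, and compute (1).
> 2. Set $\alpha=\sqrt{2\ell/(5T)}$, $E=r\sqrt{10\ell T}$ and $\gamma=2\sqrt{NT/E}$.
> 3. For $t=n+1,\dots,T$:
>    - Compute $\widehat\beta_t$, a greedy arm $i_t\in\arg\max_iX_{i,t}^\top\widehat\beta_t$, and the gaps $\widehat\Delta_{i,t}=(X_{i_t,t}-X_{i,t})^\top\widehat\beta_t$.
>    - Give each arm $i\ne i_t$ probability $\pi_{i,t}=1/(N+\gamma\widehat\Delta_{i,t})$, and give $i_t$ the remainder.
>    - Draw $a_t\sim\pi_{\cdot,t}$, observe $Y_t$, and update $L_t$.

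## 5 Regret analysis

This section states the upper bound (Theorem 5.1) and the computational lower bound (Theorem 5.5).

### 5.1 A regret bound of `LocIGW`

**Assumption 1 (Boundedness).** $\|X_{i,t}\|_\infty\le1$ for all $i$ and $t$, and $\|\beta^*\|_1\le1$.

**Assumption 2 (Sub-Gaussian noise).** $\mathbb E[e^{x\eta_t}\mid\mathcal H_t,a_t]\le e^{x^2/2}$ for all $x\in\mathbb R$.

**Assumption 3 (I.i.d. contexts).** Each $\mathcal X_t$ is drawn from one distribution, independently of the past. Any dependence among the arms within a round is allowed.

**Assumption 4 (All-arm compatibility).** Let $\Sigma=\mathbb E[N^{-1}\sum_iX_{i,t}X_{i,t}^\top]$. For some $\phi\in(0,1]$,
$$\phi\|v_S\|_1^2\le s\,v^\top\Sigma v\quad\text{whenever }\|v_{S^c}\|_1\le\|v_S\|_1 .$$

Assumption 4 follows from the usual compatibility or restricted eigenvalue condition on $\Sigma$. In particular, it follows from $\Sigma\succeq\phi I$.

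**Theorem 5.1.** *Under Assumptions 1–4, `LocIGW` satisfies*
$$\mathbb ER(T)\le\min\Big\{27\Big(\frac{Ns\ell}{\phi}\Big)^{2/5}T^{3/5},\ \ 5N^{1/2}\ell^{1/4}T^{3/4}\Big\}.$$

For constant $N$ and $\phi$, the average regret is $\tilde O((s/T)^{2/5})$, compared with $\tilde O((s/T)^{1/3})$ for explore-then-commit.

### 5.2 Key derivations for the regret bound

The proof combines three lemmas, which are proved in Appendix A. Only the first uses Assumptions 3 and 4.

**Lemma 5.2 (Pilot error).** *If $n\ge1$, then $\|\breve\beta-\beta^*\|_1\le34(s/\phi)\sqrt{\ell/n}$ with probability at least $1-1/T$.*

Let $D_{i,t}=X_{i,t}^\top(\widehat\beta_t-\beta^*)$, and let $\mathbb E_n$ denote expectation given the first $n$ rounds.

**Lemma 5.3 (Prediction error).** *If $\|\breve\beta-\beta^*\|_1\le r\le1$, then $\mathbb E_n\sum_{t>n}D_{a_t,t}^2\le E$.*

The third lemma is a form of the SquareCB inequality of Foster and Rakhlin (2020).

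**Lemma 5.4 (Regret of one round).** *For $t>n$, the expected regret of round $t$ given $\mathcal H_t$ is at most $2N/\gamma+(\gamma/2)\sum_i\pi_{i,t}D_{i,t}^2$.*

*Proof of Theorem 5.1.* Put $U=N^{1/2}\ell^{1/4}T^{3/4}$ and note that $U\sqrt{r_0}=\sqrt{34}\,n_0$. Each round costs at most $2$. If $n<T$, then $\|\breve\beta-\beta^*\|_1\le r$ with probability at least $1-1/T$, by Lemma 5.2 or, when $n=0$, by Assumption 1. Lemmas 5.3 and 5.4 give
$$\mathbb ER(T)\le2n+2+\frac{2NT}{\gamma}+\frac{\gamma E}{2}=2n+2+2\sqrt{NTE}\le2n+2+3.6\,U\sqrt r .$$
This bound is trivial if $n=T$, and the term $2n+2$ is absent if $n=0$.

If $r_0\le1$, then $2n+2\le6n_0$. The bound is at most $27n_0=27U\sqrt{r_0/34}\le5U$. If $r_0>1$, the bound is $3.6U\le3.6U\sqrt{r_0}\le21n_0$. ∎

### 5.3 A matching lower bound under a hardness condition

Let $w$ be uniform over the vectors in $\{0,\pm1\}^p$ with exactly $k$ nonzero entries. In *negative-spike sparse PCA* we observe $M$ vectors, i.i.d. given $w$, and test
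$$\mathsf H_0:\ \mathcal N(0,I_p)\qquad\text{against}\qquad\mathsf H_1:\ \mathcal N\Big(0,\ I_p-\frac{ww^\top}{k+1}\Big).$$

**Assumption 5 (Hardness conjecture).** Fix any $\delta\in(0,1)$, and let $p=k^2$ and $M=\lceil k^{2-\delta}\rceil$. No randomized $\mathrm{poly}(k)$-time test has both error probabilities tending to zero as $k\to\infty$.

Up to parametrization, this is the conjecture used by Buhai et al. (2024) and Kelner et al. (2024). Appendix D checks the standard low-degree evidence for exactly these parameters.

Let $\mathcal C(s,d)$ be the class of $s$-sparse instances with $N=2$, standard Gaussian noise and $\Sigma\succeq I/4$ that satisfy Assumptions 1 and 3.

**Theorem 5.5.** *Suppose Assumption 5 holds. Fix $\sigma\in(0,1]$ and $\epsilon>0$, and let $s=\lceil T^\sigma\rceil$ and $d=T^2$. Every polynomial-time algorithm satisfies, for infinitely many $T$,*
$$\sup_{\mathcal C(s,d)}\mathbb ER(T)>T^{e(\sigma)-\epsilon},\qquad e(\sigma)=\min\Big\{\frac12+\sigma,\ \frac{3+2\sigma}5,\ \frac34\Big\}.$$

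**Corollary 5.6.** *Under Assumption 5, the optimal polynomial-time regret exponent on this class is $\min\{(3+2\sigma)/5,\,3/4\}$ for every $\sigma\ge1/6$. No polynomial-time algorithm has regret $\tilde O(s^{1-a}T^a)$ with $a<3/5$, or $\tilde O(s^{a}\sqrt T)$ with $a<1$.*

*Proof.* For $\sigma\ge1/6$, the exponents in Theorems 5.1 and 5.5 coincide. At $\sigma=1/6$, both excluded rates have exponent below $e(1/6)=2/3$. ∎

The proof of Theorem 5.5 is in Appendix B. Its exponents arise as follows.

Half of the rounds show one of $m$ fixed contexts, each with a reward gap of about $\sqrt{m/T}$. A learner that cannot exploit sparsity loses about $\sqrt{mT}$ on these rounds. For $m\ll s^2$, sparse PCA supplies such contexts with a hidden sparse parameter whose entries have size $\kappa\approx m/(s\sqrt T)$.

The other rounds offer an isotropic arm with constant regret. About $\kappa^{-2}$ pulls of this arm reveal the support. Equating the two costs gives $m=s^{4/5}T^{1/5}$ and regret $s^{2/5}T^{3/5}$. The constraints $m\le s^2$ and $s\kappa\le1$ give the other two terms of $e(\sigma)$.

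The main difficulty is to answer almost $\kappa^{-2}$ adaptive pulls of the isotropic arm without knowing the parameter. These pulls carry a total signal of order nearly $s$, so they cannot be replaced by noise. We extract the answers from the PCA sample itself.

For very small $s$, the next result gives a barrier that needs no conjecture.

**Proposition 5.7.** *Suppose that for some $C,\epsilon>0$, a polynomial-time algorithm has $\mathbb ER(T)\le(s\log dT)^CT^{3/5-\epsilon}$ on every class $\mathcal C(s,d)$. Let $s\log d=m^{o(1)}$. Then there is a polynomial-time procedure with the following guarantee. It receives any $x_1,\dots,x_m\in[-1,1]^{d-1}$ and independent $y_j\sim\mathcal N(x_j^\top\theta,1)$, where $\|\theta\|_0<s$ and $\|\theta\|_1\le1$. With probability $1-o(1)$, it returns $\hat c\in[-1,1]^m$ such that*
$$\frac1m\sum_{j=1}^m\big(|x_j^\top\theta|-\hat c_j\,x_j^\top\theta\big)\le m^{-1/4-\epsilon}.$$

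For this loss, the signs of the Lasso fit guarantee $O((\log d/m)^{1/4})$, the square root of the slow rate. We know of no polynomial-time method with a better exponent on arbitrary designs.

## References

Abe, N.; and Long, P. M. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agarwal, A.; Negahban, S.; and Wainwright, M. J. 2012. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.

Ariu, K.; Abe, K.; and Proutière, A. 2022. Thresholded Lasso bandit. *ICML*.

Bandeira, A. S.; Kunisky, D.; and Wein, A. S. 2020. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Bastani, H.; and Bayati, M. 2020. Online decision making with high-dimensional covariates. *Operations Research*, 68(1).

Brennan, M.; and Bresler, G. 2020. Reducibility and statistical-computational gaps from secret leakage. *COLT*.

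Brennan, M.; Bresler, G.; and Huleihel, W. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Bresler, G.; Park, S. M.; and Persu, M. 2018. Sparse PCA from sparse linear regression. *NeurIPS*.

Buhai, R.-D.; Ding, J.; and Tiegel, S. 2024. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Candès, E.; and Tao, T. 2007. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35(6).

Flynn, H.; Olkhovskaya, J.; and Rognon-Vael, P. 2025. Sparse nonparametric contextual bandits. arXiv:2503.16382.

Foster, D. J.; and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Hao, B.; Lattimore, T.; and Wang, M. 2020. High-dimensional sparse linear bandits. *NeurIPS*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58(301).

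Kelner, J.; Koehler, F.; Meka, R.; and Rohatgi, D. 2024. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Kim, G.-S.; and Paik, M. C. 2019. Doubly-robust Lasso bandit. *NeurIPS*.

Kim, W.; Lee, K.; and Paik, M. C. 2023. Double doubly robust Thompson sampling for generalized linear contextual bandits. *AAAI*.

Kivinen, J.; and Warmuth, M. K. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1).

Lee, H.; Hwang, T.; and Oh, M.-h. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, W.; Barik, A.; and Honorio, J. 2022. A simple unified framework for high dimensional bandit problems. *ICML*.

Oh, M.-h.; Iyengar, G.; and Zeevi, A. 2021. Sparsity-agnostic Lasso bandit. *ICML*.

Ren, Z.; and Zhou, Z. 2020. Dynamic batch learning in high-dimensional sparse linear contextual bandits. arXiv:2008.11918.

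Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y.; Wainwright, M. J.; and Jordan, M. I. 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang, Y.; Wainwright, M. J.; and Jordan, M. I. 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11(1).

## A Detailed proofs for Theorem 5.1

### A.1 Proof of Lemma 5.2

Let $\omega=\sqrt{2\ell/n}$. Under uniform play, the vectors $X_{a_t,t}$ are i.i.d. with second moment $\Sigma$. Consider
$$\widehat\Sigma-\Sigma,\qquad\frac1n\sum_{t\le n}X_{a_t,t}X_{a_t,t}^\top\beta^*-\Sigma\beta^*,\qquad\frac1n\sum_{t\le n}\eta_tX_{a_t,t}.$$
Each entry is an average of $n$ conditionally $1$-sub-Gaussian martingale differences. It therefore exceeds $\omega$ in absolute value with probability at most $2e^{-\ell}$. There are at most $3d^2$ entries, so all are at most $\omega$ in absolute value with probability at least $1-1/T$.

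On this event, $\|\widehat F-\Sigma\beta^*\|_\infty\le2\omega$ and $\|\widehat\Sigma\beta^*-\widehat F\|_\infty\le3\omega$. Hence $\beta^*$ is feasible in (1), and $\|\breve\beta\|_1\le\|\beta^*\|_1\le1$. It follows that $v=\breve\beta-\beta^*$ satisfies $\|v_{S^c}\|_1\le\|v_S\|_1$. Moreover,
$$\|\Sigma v\|_\infty\le\|(\Sigma-\widehat\Sigma)\breve\beta\|_\infty+\|\widehat\Sigma\breve\beta-\widehat F\|_\infty+\|\widehat F-\Sigma\beta^*\|_\infty\le6\omega .$$
Assumption 4 now gives $\phi\|v\|_1^2/(4s)\le v^\top\Sigma v\le6\omega\|v\|_1$. Thus $\|v\|_1\le24s\omega/\phi$, and $24\sqrt2<34$. ∎

### A.2 Proof of Lemma 5.3

Let $G_t=L_t-L_{t-1}=(D_{a_t,t}-\eta_t)X_{a_t,t}$. Put $v_t=(\widehat\beta_t-\breve\beta)/r$ and $v^*=(\beta^*-\breve\beta)/r$. Both lie in the unit $\ell_1$ ball.

By (2), $v_t$ is the mean of the distribution on $\{\pm e_1,\dots,\pm e_d\}$ that gives $v$ weight proportional to $\exp(-\alpha v^\top L_{t-1})$. Let $\Phi_{t-1}$ be the sum of these weights. Hoeffding's lemma gives
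$$\log\frac{\Phi_t}{\Phi_{t-1}}\le-\alpha G_t^\top v_t+\frac{\alpha^2}2\|G_t\|_\infty^2 .$$
We have $\Phi_n=2d$ and $\log\Phi_T\ge\alpha\|L_T\|_\infty\ge-\alpha L_T^\top v^*$. Summing over $t$ yields
$$\sum_{t>n}G_t^\top(v_t-v^*)\le\frac\ell\alpha+\frac\alpha2\sum_{t>n}\|G_t\|_\infty^2 .$$
Given $(\mathcal H_t,a_t)$, the $t$-th term on the left has mean $D_{a_t,t}^2/r$. The mean of $\|G_t\|_\infty^2$ is at most $4r^2+1\le5$. Therefore
$$\mathbb E_n\sum_{t>n}D_{a_t,t}^2\le r\Big(\frac\ell\alpha+\frac{5\alpha T}2\Big)=E.\qquad∎$$

### A.3 Proof of Lemma 5.4

Drop the index $t$, and let $*$ denote an optimal arm. The regret of arm $i$ equals $\widehat\Delta_i-\widehat\Delta_*+D_i-D_*$. Every arm, including the greedy one, satisfies $1/\pi_i\le N+\gamma\widehat\Delta_i$. By the definition of $\pi$ and the AM–GM inequality,
$$\sum_i\pi_i\widehat\Delta_i\le\frac{N-1}\gamma,\qquad\sum_i\pi_iD_i\le\frac1\gamma+\frac\gamma4\sum_i\pi_iD_i^2,$$
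$$-D_*\le\frac1{\gamma\pi_*}+\frac\gamma4\pi_*D_*^2\le\frac N\gamma+\widehat\Delta_*+\frac\gamma4\pi_*D_*^2 .$$
Adding the three inequalities and subtracting $\widehat\Delta_*$ proves the lemma. ∎

## B Proof of Theorem 5.5

### B.1 A family of well-conditioned instances

Take $x_1,\dots,x_m\in[-1,1]^{d-1}$ and $\theta\in\mathbb R^{d-1}$ with $\|\theta\|_1\le1/4$ and $\|\theta\|_0<s$. The instance $\mathcal B(\theta,x)$ has $\beta^*=(1/2,\theta)$ and standard Gaussian noise. Each round is independently of one of two types, with probability $1/2$ each.

- In a *probe round*, the arms are $(1,0)$ and $(0,\zeta_t)$, where $\zeta_t$ is uniform on $\{\pm1\}^{d-1}$.
- In a *pool round*, the arms are $(0,x_j)$ and $(0,-x_j)$, where $j$ is uniform on $[m]$.

The probe rounds contribute exactly $I/4$ to $\Sigma$. Hence $\mathcal B(\theta,x)\in\mathcal C(s,d)$.

Call a pull of $(0,\zeta_t)$ a *probe*, and let $Q$ be the number of probes. Let $n_j$ be the number of pool rounds with index $j$. Among those rounds, let $c_j$ be the number of pulls of the first arm minus the number of pulls of the second. Each probe costs at least $1/4$, so
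$$R(T)\ge\frac Q4+\sum_{j=1}^m\big(n_j|x_j^\top\theta|-c_j\,x_j^\top\theta\big),\tag{3}$$
where every term is nonnegative. By the Chernoff bound,
$$\frac T{4m}\le n_j\le\frac Tm\quad\text{for all }j\in[m]\tag{4}$$
holds with probability at least $1-2me^{-T/(16m)}$.

### B.2 Answering adaptive queries from one Gaussian vector

**Lemma B.1.** *Let $z\sim\mathcal N(\psi,P^{-1})$, where $P\succ0$ is known and $\psi$ is not. Suppose queries $q_1,q_2,\dots$ are chosen from the earlier answers and from external randomness independent of $z$. Given $z$, a polynomial-time procedure can answer $q_t$ whenever $\sum_{l\le t}q_lq_l^\top\prec P$. Conditionally on the earlier answers and the external randomness, its answer has law $\mathcal N(q_t^\top\psi,1)$.*

*Proof.* Consider the first query $q$, and let $P'=P-qq^\top\succ0$. Then $q^\top P^{-1}q<1$. Answer with $Y=q^\top z+\xi$, where $\xi\sim\mathcal N(0,1-q^\top P^{-1}q)$ is fresh. Thus $Y\sim\mathcal N(q^\top\psi,1)$ and $\mathrm{Cov}(Pz,Y)=q$.

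The vector $Pz-qY$ is jointly Gaussian with $Y$ and uncorrelated with it. It has mean $P'\psi$ and covariance $P'$. So $z'=P'^{-1}(Pz-qY)$ has law $\mathcal N(\psi,P'^{-1})$ and is independent of $Y$. Continue inductively with $(z',P')$. ∎

### B.3 The reduction

Suppose a polynomial-time algorithm $\mathcal A$ has worst-case expected regret at most $T^{e(\sigma)-\epsilon}$ for all large $T$. We construct a test that contradicts Assumption 5 with $\delta=\min\{\epsilon,1\}/10$. All statements below are for large $k$.

**Step 1. Parameters.** Let $\sigma'=\min\{\sigma,3/8\}$, and set
$$T=\lceil k^{1/\sigma'}\rceil,\qquad\Lambda=\min\{k^{2/5}T^{3/5},\,k\sqrt T\},\qquad m=\Big\lfloor\frac{k^{-3\delta}\Lambda^2}T\Big\rfloor,\qquad\kappa=\frac m{k\sqrt T},\qquad b=\log k .$$
Then $k\le s$ and $T\ge k^{8/3}$. Since $\Lambda\ge T^{e(\sigma)}/2$, the algorithm satisfies
$$\mathbb ER(T)\le k^{-3\delta}\Lambda\quad\text{on }\mathcal C(s,d).\tag{5}$$
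The definition of $\Lambda$ gives $\Lambda\ge k^2$, $\ k^{4/3}\le\Lambda^2/T\le k^2$ and $\Lambda^5\le k^2T^3$. Hence
$$k\le m\le k^{2-3\delta},\qquad T/m\ge k^{2/3},\qquad\kappa^2k^2\le\kappa^2\Lambda\le k^{-6\delta}.\tag{6}$$

Next define
$$A=\frac{k^{-\delta}(k-1)}{\sqrt m},\qquad\tau^2=A^2+\frac{k-1}k,\qquad\rho=\frac A\tau,\qquad\nu=\frac{\kappa\tau}b,$$
$$P_0=\frac1{\kappa^2k^{2\delta}(1+b^2)},\qquad P_1=\frac1{\nu^2b^2}.$$
By (6), $A\to\infty$, so $\rho\to1$. We also have
$$\nu T\ge\frac{k^{-\delta}\sqrt{mT}}{2b}\ge\frac{k^{-5\delta/2}\Lambda}{3b},\qquad P_0\ge\frac{k^{4\delta}\Lambda}{1+b^2},\qquad\frac{T}{mP_1}=\frac{m\tau^2}{k^2}\le2k^{-2\delta}<1 .\tag{7}$$

**Step 2. The test.** Let $Z\in\mathbb R^{M\times p}$ be the data. For each $i\in[p]$, run the following trial. Output $\mathsf H_1$ if some trial accepts. An aborted trial does not accept.

(a) Let $y$ be column $i$ of $Z$, and let $Z'$ consist of the other columns. Draw $g\sim\mathcal N(0,I_m)$ and put
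$$(\mu_0,\dots,\mu_m)=k^{-\delta}\big(1,\ g_1/\sqrt m,\ \dots,\ g_m/\sqrt m\big).$$
Abort if $k\|\mu\|_2>\|y\|_2$. Otherwise find $O\in\mathbb R^{(m+1)\times M}$ with orthonormal rows and $Oy=k\mu$. Since $m+2\le M$, one can extend $k\mu$ to a vector in $\mathbb R^M$ of norm $\|y\|_2$, reflect $y$ onto it, and keep the first $m+1$ rows of the reflection. Let $\tilde x_0,\dots,\tilde x_m\in\mathbb R^{p-1}$ be the rows of $OZ'$.

(b) For $j\in[m]$, let $x_j$ be $\tilde x_j/b$, padded with zeros to dimension $d-1$. Abort if some $\|x_j\|_\infty>1$.

(c) Using fresh standard Gaussians $\xi_0\in\mathbb R^{p-1}$ and $\xi_1,\dots,\xi_m\in\mathbb R$, set
$$z_0=\kappa k^\delta(\tilde x_0+b\,\xi_0),\qquad o_j=\frac{g_j}\rho+\sqrt{b^2+1-\rho^{-2}}\;\xi_j .$$
Initialize the procedure of Lemma B.1 with $z=(z_0,\nu o)$ and $P=\mathrm{diag}(P_0I_{p-1},P_1I_m)$.

(d) Run $\mathcal A$ for $T$ rounds on contexts generated as in Section B.1. Let $\bar\zeta_t$ be the first $p-1$ coordinates of $\zeta_t$. Rewards are produced as follows.

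- For the arm $(1,0)$, return a fresh $\mathcal N(1/2,1)$ draw.
- For a probe, return the answer to the query $(\bar\zeta_t,0)$.
- For the arm $(0,\pm x_j)$, return the answer to the query $(0,\pm e_j)$.

Abort if a query violates the condition $\sum qq^\top\prec P$, or if some $n_j$ exceeds $T/m$.

(e) Accept if $W=\sum_{j=1}^mc_jg_j\ge T/8$.

The whole test takes $\mathrm{poly}(k)$ time.

**Step 3. Behavior under $\mathsf H_0$.** Fix $i$. Given $(y,g)$ for which (a) does not abort, the vectors $\tilde x_j$ are i.i.d. $\mathcal N(0,I)$. For the analysis, replace an abort in (a) by fresh draws from this law. This can only increase the acceptance probability, and it makes the $\tilde x_j$ independent of $g$.

Set $c=0$ if the trial aborts later. Then $|c_j|\le T/m$, and $c$ is a function of $o$ and of variables independent of $(g,o)$.

We have $\mathrm{Var}(o_j)=1+b^2$ and $\mathrm{Cov}(g_j,o_j)=1/\rho$. Given $(o,c)$, the statistic $W$ is therefore Gaussian, with mean $c^\top o/(\rho(1+b^2))$ and variance at most $\|c\|_2^2\le T^2/m$.

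With probability at least $1-e^{-m/2}$, we have $\|o\|_2\le2\sqrt{m(1+b^2)}$. The conditional mean is then at most $2T/(\rho\sqrt{1+b^2})\le T/16$. So the trial accepts with probability at most $e^{-m/2}+e^{-m/512}$. Since $m\ge k$, a union bound over the $k^2$ trials shows that the test errs with probability $o(1)$.

**Step 4. Under $\mathsf H_1$, one trial simulates a valid instance.** Condition on $w$ and fix $i$ in its support. Let $u=-w_iw_{-i}\in\{0,\pm1\}^{p-1}$, so that $\|u\|_2^2=k-1$. Let
$$\Gamma=(I+uu^\top)^{-1}=I-uu^\top/k,\qquad\text{so that }\Gamma u=u/k .$$

Each row of $Z$ has precision matrix $I+ww^\top$. Given $y$, the rows of $Z'$ are thus independent, and row $l$ has law $\mathcal N(y_lu/k,\Gamma)$. The rows of $O$ are orthonormal and $Oy=k\mu$. Hence, given $(y,g)$,
$$\tilde x_j\sim\mathcal N(\mu_ju,\Gamma)\quad\text{independently for }j=0,\dots,m.\tag{8}$$

We make two modifications for the analysis. Each changes the law of the trial by $o(1)$ in total variation.

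First, with probability $1-o(1)$ we have $\|y\|_2^2\ge M/2$ and $k^2\|\mu\|_2^2\le3k^{2-2\delta}$, so (a) does not abort. We replace an abort in (a) by draws from (8). Now (8) holds for every $g$, and $z_0$ is independent of $(g,o,\tilde x_1,\dots,\tilde x_m)$.

Second, $z_0$ has mean $\kappa u$ and covariance $\kappa^2k^{2\delta}\big((1+b^2)I-uu^\top/k\big)$. This differs from $P_0^{-1}I$ only in the direction of $u$, where the ratio of variances tends to $1$. We replace $z_0$ by an independent draw from $\mathcal N(\kappa u,P_0^{-1}I)$.

Let $h_j=u^\top\tilde x_j/\tau$ for $j\in[m]$. By (8), $u^\top\tilde x_j$ equals $Ag_j$ plus independent centered Gaussian noise of variance $(k-1)/k$. So the pairs $(g_j,h_j)$ are i.i.d. standard bivariate normal with correlation $\rho$. The components of the $\tilde x_j$ orthogonal to $u$ are independent of these pairs.

Given $x=(x_1,\dots,x_m)$, the $g_j$ are therefore independent with laws $\mathcal N(\rho h_j,1-\rho^2)$. It follows that the $o_j$ are independent with laws $\mathcal N(h_j,b^2)$.

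Let $\theta$ be $\kappa u$ padded with zeros. Then $x_j^\top\theta=\nu h_j$, and given $x$,
$$z\sim\mathcal N\big((\kappa u,\ x_1^\top\theta,\dots,x_m^\top\theta),\ P^{-1}\big).$$
By Lemma B.1, step (d) has the law of a true run of $\mathcal A$ on $\mathcal B(\theta,x)$, stopped if one of its abort conditions occurs.

It remains to check that this instance is valid. We have $\|\theta\|_0=k-1<s$, and $\|\theta\|_1\le\kappa k\le1/4$ by (6). The vectors $\tilde x_1,\dots,\tilde x_m$ have at most $k^4$ entries in total, each centered Gaussian with variance at most $2$. With probability $1-o(1)$, all are at most $b=\log k$ in absolute value. On that event, (b) does not abort and $\mathcal B(\theta,x)\in\mathcal C(s,d)$.

**Step 5. That trial accepts.** Fix a valid $x$ and consider a true run on $\mathcal B(\theta,x)$. By (5), (7) and Markov's inequality, with probability $1-o(1)$ uniformly in $x$,
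$$R(T)\le\min\{\Lambda/4,\ \nu T/48\}.\tag{9}$$
By (3), this implies $Q\le\Lambda$.

We next apply Lemma E.1 with $n=\lceil\Lambda\rceil$, using $p\le\Lambda$ and (7). With probability $1-o(1)$, every set of at most $\Lambda$ probe rounds satisfies
$$\sum\bar\zeta_t\bar\zeta_t^\top\preceq O(\Lambda\log T)\,I\prec P_0I .$$
Also, (4) holds with probability $1-o(1)$ by (6), and $T/m<P_1$ by (7). When these events and (9) all hold, no abort condition in (d) occurs. By Step 4, the trial therefore completes and satisfies (4) and (9) with probability $1-o(1)$.

Finally, $\mathbb E|h_j|=\sqrt{2/\pi}>3/4$ and $\mathbb E|g_j-h_j|\le\sqrt{2(1-\rho)}\to0$. So with probability $1-o(1)$,
$$\sum_j|h_j|\ge\frac{3m}4,\qquad\sum_j|g_j-h_j|\le\frac m{24}.$$
On all these events, (3), (4) and (9) give
$$W\ge\sum_jn_j|h_j|-\frac{R(T)}\nu-\frac Tm\sum_j|g_j-h_j|\ge\frac{3T}{16}-\frac T{48}-\frac T{24}=\frac T8 .$$
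The test thus errs with probability $o(1)$ under $\mathsf H_1$ as well. This contradicts Assumption 5. ∎

## C Proof of Proposition 5.7

Let $T=\lceil m^{5/2}\rceil$, $\kappa=\frac14\sqrt{m/T}$ and $\bar R=T^{3/5-\epsilon/2}$. We simulate the algorithm on $\mathcal B(\kappa\theta,x)\in\mathcal C(s,d)$ as follows.

- Pool rewards come from Lemma B.1 with $z=\kappa y$, $P=\kappa^{-2}I_m$ and queries $\pm e_j$.
- The arm $(1,0)$ receives a fresh $\mathcal N(1/2,1)$ draw.
- Each probe receives a fresh $\mathcal N(0,1)$ draw.

Stop and return $0$ if some $n_j$ would exceed $T/m$, or if $Q$ would exceed $4\bar R$. Otherwise return $\hat c_j=c_j/\max\{n_j,1\}$. Since $T/m<\kappa^{-2}$, the condition of Lemma B.1 always holds.

The simulated run differs from a true run with the same stopping rule only in the means of the probes. Each mean is off by at most $\kappa$. By the chain rule, the Kullback–Leibler divergence between the two runs is at most
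$$4\bar R\cdot\frac{\kappa^2}2=\frac{\bar Rm}{8T}\le\frac{T^{-\epsilon/2}}8=o(1).$$

In a true run, (4) and $R(T)\le\bar R$ hold with probability $1-o(1)$. The latter follows from Markov's inequality and $(s\log dT)^C=T^{o(1)}$. By (3), the run is then not stopped. Pinsker's inequality transfers these events to the simulation. On them, (3) and (4) yield
$$\frac1m\sum_j\big(|x_j^\top\theta|-\hat c_j\,x_j^\top\theta\big)\le\frac{4\bar R}{\kappa T}=\frac{16\bar R}{\sqrt{mT}}=O\big(m^{-1/4-5\epsilon/4}\big).$$
This is at most $m^{-1/4-\epsilon}$ for large $m$. ∎

## D Low-degree evidence for Assumption 5

This section supports the conjecture and is not used in any proof. Let $\mathcal L^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$ in $L^2(\mathsf H_0)$. Let $w'$ be an independent copy of $w$. The spiked Wishart formula of Bandeira, Kunisky, and Wein (2020) gives
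$$\|\mathcal L^{\le D}\|^2=\sum_{j=0}^{\lfloor D/2\rfloor}\frac{\frac M2(\frac M2+1)\cdots(\frac M2+j-1)}{j!}\ \mathbb E\Big(\frac{w^\top w'}{k+1}\Big)^{2j}.$$

The size $H$ of the intersection of the two supports is hypergeometric with mean $k^2/p=1$. Comparison with the binomial distribution (Hoeffding 1963, Theorem 4) gives $\mathbb Ee^H\le e^{e-1}<6$. Hence $\mathbb E(w^\top w')^{2j}\le6\,(2j)!$. Since $(2j)!/j!\le D^j$, for $D\le k^{\delta/2}$ we obtain
$$\|\mathcal L^{\le D}\|^2\le1+6\sum_{j\ge1}\Big(\frac{DM}{k^2}\Big)^j=1+o(1).$$
So for every polynomial of degree at most $k^{\delta/2}$, the difference between its means under the two hypotheses is negligible compared with its standard deviation under $\mathsf H_0$.

## E A technical lemma

**Lemma E.1.** *Let $\bar\zeta_1,\dots,\bar\zeta_T$ be independent uniform sign vectors of dimension at most $p$, and let $1\le n\le T$ with $T\ge2$. There is an absolute constant $C'$ such that, with probability at least $1-2/T$, every $J\subseteq[T]$ with $|J|\le n$ satisfies*
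$$\sum_{t\in J}\bar\zeta_t\bar\zeta_t^\top\preceq C'(p+n\log T)\,I .$$

*Proof.* An $n\times p$ matrix of independent signs has operator norm at most $C(\sqrt n+\sqrt p+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin 2018, Theorem 4.4.5). Take $x^2=2n\log T$ and apply a union bound over the at most $T^n$ sets of size $n$. Every smaller set is contained in one of them. ∎

## F Limitations

1. Theorem 5.5 is conditional on Assumption 5. We do not know how to derive that assumption from the planted clique conjecture.
2. For $s<T^{1/6}$, we locate the polynomial-time regret only between $s\sqrt T$ and $s^{2/5}T^{3/5}$. A bound of the form $\mathrm{poly}(s)\sqrt T$ is not excluded, although Proposition 5.7 shows that it would require a new result in sparse regression.
3. The lower bound concerns the exponents of $s$ and $T$. We do not claim that the dependence on $N$ and $\phi$ in Theorem 5.1 is optimal.
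4. `LocIGW` needs the horizon and an upper bound on $s/\phi$.
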